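# SHARP LIMITS FOR THE CUBIC FASTICA ALGORITHM WITH MORE SOURCES THAN SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Douglas showed that, for square noiseless mixtures, the stable stationary points of the single-unit cubic FastICA algorithm are the separating solutions. This paper extends that infinite-sample analysis to any numbers of sources and sensors, with or without Gaussian noise. The results depend on the largest eigenvalue $g$ of the correlation matrix of the Wiener source estimates. In a noiseless mixture whose sources have equal Wiener errors, $g$ is the number of sources per sensor.

Every stable output has squared correlation at least $3/g-2$ with some Wiener estimate, and at least $(3-g)/2$ if the kurtoses have one sign. For kurtoses of one sign and $g<4/3$, there is at most one stable point per source, and almost every initialization converges to one of them. Examples show that none of the thresholds $3/2$, $3$ and $4/3$ can be raised.

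## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] is designed for invertible mixtures, but measured data often contain more sources than sensors. Consider $p$-dimensional measurements

$$x=As+n, \tag{1}$$

where $A$ is any $(p\times m)$ matrix with nonzero columns. The $m$ sources are independent, with zero means, unit variances and nonzero kurtoses $\kappa_j$. The noise $n$ is independent of $s$ and has zero mean and zero fourth-order cumulants. It may be absent, and it absorbs any sources of zero kurtosis. We assume that $E\{xx^T\}$ is invertible. For an infinite block size, the single-unit algorithm has two stages:

1. The data are whitened, $v=Px$ with $E\{vv^T\}=I$.
2. A unit vector $w_k$ is adjusted by

$$w_{k+1}=\frac{F(w_k)}{\|F(w_k)\|},\qquad F(w)=E\{(w^Tv)^3v\}-3\|w\|^2w. \tag{2}$$

Let $\gamma_j$ be the $j$th column of $PA$, so that $\gamma_j^Tv$ is the Wiener (best linear) estimate of $s_j$. Define

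$$a_j=\frac{\gamma_j}{\|\gamma_j\|},\quad \omega_j=\kappa_j\|\gamma_j\|^4,\quad \rho_j=a_j^Tw,\quad g=\Big\|\sum_j a_ja_j^T\Big\|. \tag{3}$$

Thus $\rho_j$ is the correlation of the output $w^Tv$ with the $j$th Wiener estimate. We also use the coherence $\mu=\max_{i\ne j}|a_i^Ta_j|$ and the weight ratio $R=\max_{i,j}|\omega_i/\omega_j|$.

For square noiseless mixtures the $a_j$ are orthonormal, and Douglas [2, Theorem 2.2] proved that the stable stationary points are the $\pm a_j$. Later work on this orthogonal setting treats other nonlinearities [3] and simultaneous optimization of all units [4].

Less is known for non-orthogonal $a_j$. For the related blind equalization criteria, [5, 6] give conditions under which some local optimum lies near a Wiener receiver, and [7] characterizes the stationary points. Results that locate *all* local maxima of $\sum_j\omega_j\rho_j^4$ have required small coherence:

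- Sanjabi et al. [8] assume positive weights, $m\mu\le0.05$ and $R\le5/4$.
- Qu et al. [9], in the work closest to ours, assume equal weights, a tight frame, and a condition implying $m/p<3/(1+72\mu^{2/5})$. They suggest that the limit 3 comes from loose bounds, and leave its improvement open.

For random $a_j$, Ge and Ma [10] locate the maxima above a certain level.

In this paper, we determine the largest $g$ up to which each part of Douglas's theorem survives, with no assumption on coherence, tightness or kurtosis magnitudes. The sharp thresholds are as follows.

| Property | Arbitrary kurtosis signs | One sign |
|---|---|---|
| Every stable output has correlation bounded away from zero with some Wiener estimate | $3/2$ | $3$ |
| There is at most one stable point per source | $1$ | $4/3$ |

For kurtoses of one sign, we also obtain the second property under a coherence condition weaker than those of [8] and [9]. Finally, we show that the limit 3 in [9] is real, even for equal weights and tight frames with coherence $O(m^{-1/2})$.

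## 2. STATISTICAL ANALYSIS FOR GENERAL MIXTURES

We identify $w$ with $-w$. A unit vector $w$ is *stationary* if $F(w)=\lambda w$ with $\lambda\neq0$. Its *multipliers* are the eigenvalues of the linearized update. We call $w$ *stable* if they lie in $[-1,1]$, and *attracting* if they lie in $(-1,1)$. Every Lyapunov-stable point is stable in this sense. Our bounds cover all stable points, whereas our counterexamples are attracting.

At a stationary point, define

$$d_j=\frac{\omega_j\rho_j^2}{\lambda},\qquad M=\sum_jd_ja_ja_j^T. \tag{4}$$

The following formulas are standard; compare [2] and [11, Lemma 3.3].

**Theorem 1:** *We have $F(w)=\sum_j\omega_j(a_j^Tw)^3a_j$. At a stationary point, $Mw=w$, and the multipliers are the eigenvalues of $3M$ on $w^\perp$.*

**Corollary 1.1:** *At a stable point, $\max_jd_j\ge1/g$, and*

$$3|z^TMz|\le\|z\|^2+2(w^Tz)^2\quad\text{for all }z. \tag{5}$$

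*If the kurtoses have one sign, then for all $j$,*

$$0\le d_j\le\frac1{3-2\rho_j^2}. \tag{6}$$

*Proof:* The vector $F(w)$ is the joint cumulant of $(w^Tv,w^Tv,w^Tv,v)$. Multilinearity and independence give the stated sum. At a stationary point, $F(w)=\lambda Mw$ and the Jacobian of $F$ is $3\lambda M$. This proves the theorem.

Next, $1=w^TMw=\sum_jd_j\rho_j^2\le g\max_jd_j$. Splitting $z$ along $w$ and $w^\perp$ gives (5). For kurtoses of one sign, $\lambda=\sum_j\omega_j\rho_j^4$ has that sign, so all $d_j\ge0$. Taking $z=3a_j-2\rho_jw$ in (5) then gives $d_j(3-2\rho_j^2)^2\le z^TMz\le3-2\rho_j^2$. ∎

*Discussion:* Three observations will be useful.

1. We have $\max(1,m/p)\le g\le1/\min_j\|\gamma_j\|^2$. Call a noiseless mixture *balanced* if all $\|\gamma_j\|$ are equal. Then $\sum_ja_ja_j^T=gI$ and $g=m/p$.
2. Multiplying all $\omega_j$ by one nonzero constant does not change the iteration. Weights of one sign may therefore be taken positive.
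3. Up to such a constant, any unit vectors $a_j$ and nonzero weights $\omega_j$ come from a mixture. Take $A=g^{-1/2}[a_1\cdots a_m]$, Gaussian noise of covariance $I-AA^T$, and small kurtoses proportional to the $\omega_j$.

## 3. STATIONARY POINT ANALYSIS FOR GENERAL MIXTURES

We now locate and count the stable points.

**Theorem 2.1:** *Every stable point satisfies $\max_i\rho_i^2\ge3/g-2$. If the kurtoses have one sign, then $\max_i\rho_i^2\ge(3-g)/2$.*

**Theorem 2.2:** *Let the kurtoses have one sign, and suppose that*

$$g<4/3\qquad\text{or}\qquad g\le3-20\mu\sqrt R. \tag{7}$$

*Then every stable point has $\rho_i^2>15/16$ for exactly one index $i$, and different stable points have different indices. In particular, there are at most $m$ stable points.*

**Theorem 2.3:** *For arbitrary signs, if $16g\mu\max_j|\omega_j/\omega_i|\le1$, then an attracting point lies within distance $\mu$ of $a_i$.*

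When $g=1$, so that $\mu=0$, Theorems 2.1 and 2.3 reduce to Theorem 2.2 of [2]. The sign-free recursion used there corresponds to the weights $|\omega_j|$. The hypotheses of [8], and those of [9], imply the hypotheses of both Theorems 2.2 and 2.3, so there are exactly $m$ stable points in those settings.

Testing curvature along a column $a_i$, and the contraction argument for Theorem 2.3, follow ideas in [9]. The main new step is the uniqueness argument in Theorem 2.2.

*Proof of Theorem 2.1:* For the first bound, we may assume $g<3/2$. Choose $i$ maximizing $|d_i|$. Since $\sum_{j\ne i}(a_i^Ta_j)^2\le g-1$, Corollary 1.1 gives

$$\frac{1+2\rho_i^2}{3}\ge|a_i^TMa_i|\ge|d_i|(2-g)\ge\frac{2-g}{g}.$$

This is the first bound. For the second, apply (6) to an index with $d_i\ge1/g$. ∎

*Proof of Theorem 2.2:* Take the weights positive. Steps 1 and 2 show that every stable point has some $d_i>8/9$. By (6), this forces $\rho_i^2>15/16$. Only one index can satisfy the latter inequality, because $\rho_i^2+\rho_j^2\le\min(g,1+\mu)<4/3$ for $i\ne j$. Step 3 shows that no source has $d_i>8/9$ at two different stable points.

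*Step 1: The case $g<4/3$.* Let $d=d_1$ be the largest $d_j$, and suppose that $d\le8/9$. Put $t=1-d$ and $\sigma=1-\rho_1^2$. Corollary 1.1 gives

$$1/9\le t<1/4,\qquad 2d\sigma\le t.$$

By (5), every $j\ne1$ satisfies

$$d_ja_ja_j^T\preceq\tfrac13I+\big(\tfrac23ww^T-da_1a_1^T\big).$$

Computing the eigenvalues of the matrix in parentheses gives $d_j\le\frac13+\epsilon$, where $\epsilon\ge0$ solves

$$\epsilon\big(\epsilon+\tfrac13-t\big)=\tfrac23d\sigma. \tag{8}$$

The right side is at most $t/3$, so $\epsilon\le t$.

Let $M_1=M-da_1a_1^T$ and $N=\frac43I-a_1a_1^T$. Since $g<4/3$, we have $0\preceq M_1\preceq\theta N$ for some $\theta<\frac13+\epsilon$. Hence $M_1N^{-1}M_1\preceq\theta M_1$.

The vector $M_1w=w-d\rho_1a_1$ has component $t\rho_1$ along $a_1$, and its remaining part has squared length $\sigma$. Also, $w^TM_1w=t+d\sigma>0$. Evaluating the last matrix inequality at $w$ therefore gives

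$$3t^2(1-\sigma)+\tfrac34\sigma<\big(\tfrac13+\epsilon\big)(t+d\sigma).$$

Using $\epsilon\le t$ in the coefficient of $\sigma$, we obtain

$$C\sigma<t\big(\epsilon-(3t-\tfrac13)\big),\qquad C=\tfrac5{12}-\tfrac23t-2t^2>0. \tag{9}$$

Thus $\epsilon>3t-\frac13\ge0$. Together with $\epsilon\le t$, this gives $t<1/6$. Together with (8), it gives $d\sigma\ge3\epsilon t$. Substitution into (9) yields

$$\frac{3C}{d}<1-\frac{3t-1/3}{\epsilon}\le\frac1{3t}-2. \tag{10}$$

For $1/9\le t\le1/8$, the right side is at most 1, while $3C-d=\frac14-t-6t^2>0$. For $1/8\le t<1/6$, the right side is at most $2/3$, while $3C/d\ge3/4$. Both cases contradict (10).

*Step 2: The case $g\le3-20\mu\sqrt R$.* Here $g<3$. By Theorem 2.1, we may assume $\rho_1^2\ge(3-g)/2$. By (6) and concavity of $r(3-2r)$,

$$\sum_jd_j\le\frac{Rg\,\omega_1}{\lambda}\le\frac{Rg}{\rho_1^2(3-2\rho_1^2)}\le R\max\Big(g,\frac2{3-g}\Big)\le\frac{9R}{4(3-g)}.$$

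The identities $a_1^TMw=\rho_1$ and $\sum_jd_j\rho_j^2=1$ give

$$(1-d_1)|\rho_1|\le\mu\sum_jd_j|\rho_j|\le\mu\Big(\sum_jd_j\Big)^{1/2}.$$

Hence $1-d_1\le\frac32\mu\sqrt{2R}/(3-g)\le3\sqrt2/40<1/9$.

*Step 3: Uniqueness.* This step holds for every $g$. It adapts the classical Chebyshev–Markov method of bounding an atom of a measure by the integral of a squared polynomial.

Suppose that $w\neq\pm w'$ are stable, with $d_1>8/9$ and $d_1'>8/9$. Primes refer to $w'$ throughout. Order the points and scale the weights so that $\lambda=1$ and $\lambda'=1+h$ with $h\ge0$. Choose $\rho_1>0$, and put $r=w^Tw'$. By (6), both $\rho_1^2$ and $\rho_1'^2$ exceed $15/16$, and

$$\omega_1\le\frac1{\rho_1^2(3-2\rho_1^2)}\le1,\qquad\lambda'=\frac{\omega_1\rho_1'^2}{d_1'}<\frac98. \tag{11}$$

By (5), the quadratic forms

$$Q(z)=\|z\|^2+2(w^Tz)^2-3z^TMz,\qquad Q'(z)=\lambda'\big[\|z\|^2+2(w'^Tz)^2-3z^TM'z\big]$$

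are nonnegative. We use the same letters for their bilinear forms.

Let $\Pi$ project onto the plane of $w$ and $w'$. Write $a_1=\beta b+u$, where $b$ is a unit vector in the plane, $\Pi u=0$ and $\beta\ge\rho_1$. For a variable vector $z$, put $\xi=w^Tz$, $\xi'=w'^Tz$ and $\eta=u^Tz$. Define

$$\phi(z)=4(b^Tz)^2-\|\Pi z\|^2=\alpha_0\xi^2+\alpha_1\xi\xi'+\alpha_2\xi'^2. \tag{12}$$

A unit vector $z$ in the plane that is orthogonal to $w'$ has $(b^Tz)^2\le1-\rho_1'^2<1/16$. Evaluating (12) there gives $(1-r^2)\alpha_0\in[-1,-\frac34]$, and the same holds for $\alpha_2$. Also taking the trace of (12), we find

$$\alpha_0,\alpha_2<0,\qquad\alpha_2/\alpha_0\le4/3,\qquad\alpha_0+r\alpha_1+\alpha_2=2. \tag{13}$$

Write $\langle\psi\rangle=\sum_j\omega_j\psi(a_j)$. Stationarity and the definition of $Q$ give

$$\langle\xi^4\rangle=1,\quad\langle\xi^3\xi'\rangle=r,\quad\langle\xi^2\xi'^2\rangle=\frac{1+2r^2-Q(w')}{3},\quad\langle\xi\xi'^3\rangle=\lambda'r,\quad\langle\xi'^4\rangle=\lambda'.$$

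If $Q(w')$ and $h$ are replaced by zero, these become the moments of a Gaussian vector $z$ with covariance $I/\sqrt3$. For that vector, $E\{\phi^2\}=E\{(3z_1^2-z_2^2)^2\}=8$. Therefore

$$\langle\phi^2\rangle=8-\tfrac13(\alpha_1^2+2\alpha_0\alpha_2)Q(w')+(2r\alpha_1\alpha_2+\alpha_2^2)h.$$

By (13), the coefficient of $h$ equals $4\alpha_2-\alpha_2^2-2\alpha_0\alpha_2\le-2\alpha_0\alpha_2$. Moreover, $Q'(w)=Q(w')+(1+2r^2)h\le Q(w')+3h$. Hence

$$\langle\phi^2\rangle\le8-\tfrac13\alpha_1^2Q(w')-\tfrac23\alpha_0\alpha_2Q'(w). \tag{14}$$

The moments involving $\eta$ satisfy $\langle\xi^3\eta\rangle=0$ and

$$3\langle\xi^2\xi'\eta\rangle=-Q(w',u),\quad3\langle\xi\xi'^2\eta\rangle=-Q'(w,u),\quad3\langle\xi^2\eta^2\rangle=\|u\|^2-Q(u).$$

For any real $\tau$, expanding and completing two squares gives

$$\begin{aligned}\langle(\phi+\tau\xi\eta)^2\rangle&\le8+\frac{\tau^2}{3}\|u\|^2+\frac{\alpha_2\tau^2}{6\alpha_0}Q'(u)-\frac13Q(\alpha_1w'+\tau u)-\frac23\alpha_0\alpha_2\,Q'\Big(w+\frac{\tau u}{2\alpha_0}\Big)\\&\le8+\tfrac7{12}\tau^2\|u\|^2.\end{aligned} \tag{15}$$

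The last line uses (11), (13) and $Q'(u)\le\lambda'\|u\|^2$.

Take $\tau=3/\beta$. Since $\|u\|^2=1-\beta^2$, the right side of (15) is at most $8/\beta^2$. At $z=a_1$,

$$\phi+\tau\xi\eta=3\beta^2+\frac{3\rho_1(1-\beta^2)}{\beta}\ge\frac{3\rho_1}{\beta}.$$

Keeping only the term $j=1$ on the left of (15) gives $d_1=\omega_1\rho_1^2\le8/9$, a contradiction. ∎

*Proof of Theorem 2.3:* The hypothesis implies $\mu\le1/16$. Represent directions by $w=a_i+z$, with $z\perp a_i$ and $\|z\|\le\mu$. Then $|a_j^Tw|\le2\mu$ for $j\ne i$, so

$$\frac{F(w)}{\omega_i}=a_i+Nw,\qquad N=\sum_{j\ne i}\frac{\omega_j}{\omega_i}(a_j^Tw)^2a_ja_j^T,\qquad\|N\|\le\frac\mu4.$$

The update sends $z$ to $(I-a_ia_i^T)Nw/(1+a_i^TNw)$. Since $\|Nw\|\le\mu/3$, it maps the ball $\|z\|\le\mu$ into itself. The derivative of $Nw$ is $3N$, so the derivative of the update has norm at most $(1+\mu)(3\mu/4)/(1-\mu/3)\le\mu$. The contraction principle gives an attracting point. ∎

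## 4. GLOBAL CONVERGENCE FOR KURTOSES OF ONE SIGN

The preceding results describe the outcome of a randomly initialized run. The argument combines monotonicity [12] with the Łojasiewicz and saddle-avoidance methods used for the shifted power method in [13]. We include it because (2) has no shift and can have a singular Jacobian.

**Theorem 3:** *If the kurtoses have one sign, then for almost every $w_0$ the iteration (2) is defined and converges, up to sign, to a stable point.*

*Proof:* Take the weights positive. The map $F$ depends only on the projection of $w$ onto the span of the $a_j$, so we may work in that span. Then $J(w)=\sum_j\omega_j(a_j^Tw)^4$ is positive on the sphere, and (2) is defined everywhere.

The function $J$ is convex with gradient $4F$. Writing $\Delta_k=\|w_{k+1}-w_k\|$ and grad for the gradient on the sphere, we get

$$J(w_{k+1})-J(w_k)\ge2\|F(w_k)\|\Delta_k^2\ge\tfrac12\|\operatorname{grad}J(w_k)\|\Delta_k. \tag{16}$$

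Let $J_*=\lim J(w_k)$ and $e_k=J_*-J(w_k)$. If some $e_k$ vanishes, the sequence is constant from then on. Otherwise we use the Łojasiewicz inequality [14] for an analytic function on the compact sphere: for some $c>0$ and $\theta\in(0,1)$, we have $\|\operatorname{grad}J\|\ge c|J_*-J|^\theta$ whenever $J$ is close to $J_*$. With (16), it gives

$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge\tfrac12c(1-\theta)\Delta_k$$

for large $k$. Thus $\sum\Delta_k<\infty$, and the iterates converge to a stationary point.

At an unstable stationary point, split the tangent space into the eigenspaces $E_0$ with multipliers in $[0,1]$ and $E_+\neq0$ with multipliers at least $1+5\delta$, where $\delta>0$. Choose a closed ball in tangent coordinates on which the nonlinear remainder of the update is $\delta$-Lipschitz. Suppose that two points in the ball differ by $z_0+z_+$ with $\|z_0\|\le\|z_+\|$. Their images differ by $\tilde z_0+\tilde z_+$, where

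$$\|\tilde z_+\|\ge(1+3\delta)\|z_+\|\ge\|\tilde z_0\|.$$

Hence the closed set of points whose orbits never leave the ball meets each translate of $E_+$ at most once. It has measure zero by Fubini's theorem. The interiors of countably many such balls cover all unstable stationary points.

Finally, the Jacobian of $F$ is positive definite off the hyperplanes $a_j^\perp$. The update is a local diffeomorphism there, so preimages of null sets are null. The initial vectors that converge to unstable points therefore form a null set. ∎

## 5. SHARPNESS OF THE THRESHOLDS

**Theorem 4:** *Fix $g_0$ and $\varepsilon>0$.*

*(a) If $g_0>3/2$, some mixture with $g<g_0$ has an attracting point with $\max_j\rho_j^2<\varepsilon$.*

*(b) If $g_0>3$, there is a prime $q$ with the following property. For every $m=q^{2k}$ with $k\ge1$, some balanced noiseless mixture with equal kurtoses, $g<g_0$ and $\mu\le q/\sqrt m$ has at least $m^{(k+1)/4}$ attracting points with $\max_j\rho_j^2=g/\sqrt m$.*

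*(c) If $g_0>4/3$, some mixture with kurtoses of one sign and $g<g_0$ has more than $m$ attracting points, two of them within $\varepsilon$ of the same $a_i$.*

*(d) If $g_0>1$ and $k\ge1$, some mixture of $2k+1$ sources with $g<g_0$ has $2^k$ attracting points within $\varepsilon$ of the same $a_i$.*

*Proof:* By observation 3 of Section 2, it suffices to construct vectors and weights.

*(a)* A *bundle of strength $h$* on a unit vector $e$ consists of the $k$ unit vectors $\sqrt{h/k}\,e+\sqrt{1-h/k}\,b_j$. Here the $b_j$ form a regular simplex in a new $(k-1)$-dimensional space, orthogonal to everything constructed so far. The outer products of a bundle sum to $h\,ee^T$ plus $(k-h)/(k-1)$ times the projector onto the new space.

Fix $3/2<\gamma<\min(g_0,2)$ and a unit vector $w$. Level 1 is a bundle of strength $\gamma$ on $w$, with new space $V_1$. For $2\le l\le L$, level $l$ has one bundle of strength $\gamma-1$ on each vector of an orthonormal basis of $V_{l-1}$. Its new spaces sum to $V_l$. Then $g=\gamma+O(1/k)$.

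Give each vector of level $l$ the coefficient

$$D_j=(-1)^{l-1}t_l,\qquad t_l=\frac{L+1-l}{\gamma L},$$

and let $B=\sum_jD_ja_ja_j^T$. Then $Bw=w$. On $V_l$, the matrix $B$ is a scalar of modulus

$$t_l-(\gamma-1)t_{l+1}+O(1/k)\le\frac{2-\gamma}{\gamma}+\frac1L+O(1/k).$$

This is below $1/3$ for large $L$ and $k$. Also, $\rho_j^2=\gamma/k$ on level 1 and $\rho_j=0$ on the other levels.

It remains to make every $\rho_j$ nonzero. Perturb the unit vectors with the $D_j$ fixed, and let $w$ follow the simple top eigenvector of $B$. Each $\rho_j$ is analytic in the perturbation. If $\rho_j=0$ initially, moving $a_j$ toward $w$ changes $\rho_j$ at the rate

$$1+D_j\,a_j^T\big[(I-B)|_{w^\perp}\big]^{-1}a_j.$$

This is positive, since $|D_j|<2/3$ and the inverse has norm below $3/2$. No $\rho_j$ vanishes identically, so arbitrarily small perturbations make them all nonzero. With $\omega_j=D_j/\rho_j^2$, we have $F(w)=Bw$ and $M=B/\lambda$. Thus $w$ is attracting.

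*(b)* We use the classical fact that the indicator of a subspace has its Fourier transform supported on the annihilator. Choose a prime $q>3$ with $q/z<g_0$, where $z=\lfloor q/3\rfloor$. Choose $Z\subset\mathbb F_q$ with $0\in Z$ and $|Z|=z$. Index the sources by $\mathbb F_q^{2k}$, and put

$$\Omega=\{(\xi,\xi')\in\mathbb F_q^k\times\mathbb F_q^k:\ \xi\cdot\xi'\in Z\}.$$

Let $\Pi$ project onto the span of the characters with frequencies in $\Omega$. It is real because $\Omega=-\Omega$, and its rank is $p=|\Omega|\ge mz/q$. The vectors $a_j=\sqrt{m/p}\,\Pi e_j$ form a unit-norm tight frame of its range, with $g=m/p\le q/z$. Take all weights equal.

The inner products $a_i^Ta_j$ for $i\ne j$ are nontrivial character sums over $\Omega$, divided by $p$. Let $\chi(t)=\exp(2\pi\mathrm it/q)$, and expand the indicator of $\Omega$ as

$$q^{-1}\sum_{t\in\mathbb F_q}\sum_{y\in Z}\chi\big(t(\xi\cdot\xi'-y)\big).$$

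The terms with $t=0$ contribute nothing. For $t\ne0$, summing over $\xi'$ first shows that each inner sum has modulus $q^k$. Hence $\mu\le zq^k/p\le q/\sqrt m$.

For a skew-symmetric $(k\times k)$ matrix $W$ over $\mathbb F_q$, the subspace $L=\{(\xi,W\xi)\}$ lies in $\Omega$. Every other coset has the form $L+(0,\zeta)$ with $\zeta\ne0$. It meets $\Omega$ exactly where $\xi\cdot\zeta\in Z$, which is a fraction $z/q$ of the coset.

Let $S$ be any coset of $L^\perp$, let $w=1_S/\sqrt{|S|}$, and let $D_S=\operatorname{diag}(1_S)$. Then $\Pi w=w$, the point $w$ is stationary, and $M=\Pi D_S\Pi$. On $S$ we have $\rho_j^2=g/\sqrt m$, and elsewhere $\rho_j=0$.

Restrict one character from each coset of $L$ to $S$. This gives an orthogonal basis of the functions supported on $S$. The Fourier transform of each basis function is supported on its coset and has constant modulus there. In this basis $D_S\Pi D_S$ is therefore diagonal, with one entry 1 and all others $z/q$. It has the same nonzero eigenvalues as $M$, so every multiplier is $0$ or $3z/q<1$. The number of sets $S$ is $q^{k(k-1)/2}q^k=m^{(k+1)/4}$.

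*(c)* Choose $1/3<\nu<\min(1,g_0-1)$ and $1<\nu_1<\min(3\nu,1+\nu)$. Let $k$ be large and even, and let $\sigma\in\{\pm1\}^k$ have sum zero. Let $h_j$ be the columns of the projector onto $\{\mathbf 1,\sigma\}^\perp$. Define the unit vectors

$$a_0=(1,0,0),\qquad a_j=\big(\sqrt{\nu/k},\ \sigma_j\sqrt{\nu_1/k},\ \sqrt{\nu_2}\,h_j\big),\qquad\nu_2=\frac{k-\nu-\nu_1}{k-2}.$$

For large $k$, we have $\nu_2<\nu_1$ and $g=1+\nu$. Put $B=3\nu\nu_1$, and take $\omega_0=B-\nu^2-\delta$ and $\omega_j=k$ for $1\le j\le k$, with $\delta>0$ small.

The $h_j$ sum to zero over each sign class of $\sigma$, so $F$ preserves the plane of the first two coordinates. At $w=(\sqrt{1-t},\pm\sqrt t,0)$,

$$J=B-\delta(1-t)^2-(B-\nu_1^2)t^2.$$

This has a nondegenerate maximum at $t=\delta/(\delta+B-\nu_1^2)$. We obtain two stationary points that are attracting within the plane and tend to $a_0$ as $\delta\to0$.

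In that limit, $d_j\to1/(3\nu_1)$ for $j\ge1$. The transverse multipliers are nonnegative and at most $3\nu_2\max_{j\ge1}d_j$, which tends to $\nu_2/\nu_1<1$. Both points are therefore attracting for small $\delta$. Since $\mu=O(k^{-1/2})$, Theorem 2.3 gives $k$ more attracting points. The total is at least $k+2=m+1$.

*(d)* Fix $0<e\le1/2$ with $(1+e)/(1-e)<g_0$. For small $\delta>0$, define $t=6e\delta/7$ and $3u^2=1-\delta^2-6e^2/7$. Put

$$H_0=\begin{bmatrix}1&e\\e&1\end{bmatrix},\qquad K_0=\operatorname{diag}\Big(1,-\frac1{6t^2}\Big),\qquad y_\pm=\begin{bmatrix}u\mp\delta\\ \pm t\end{bmatrix}.$$

Powers of vectors are taken entrywise. Direct substitution shows that $H_0y_\pm-K_0y_\pm^3$ is the same vector $b_0$ for both signs.

Let $D_\pm=K_0\operatorname{diag}(y_\pm^2)$. As $\delta\to0$, both matrices $3D_\pm$ tend to $D=\operatorname{diag}(1-6e^2/7,-1/2)$. The matrices $H_0-D$ and $H_0+D$ are positive definite, with determinants $2e^2/7$ and $1-10e^2/7$. We may thus fix $\delta$ so that both $3H_0^{-1}D_\pm$ have spectral radius below 1.

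Let $H_1,K_1,b_1$ be the direct sums of $k$ copies of $H_0,K_0,b_0$. For small $\tau>0$, put

$$H=\begin{bmatrix}1&-\tau b_1^T\\-\tau b_1&H_1\end{bmatrix},\qquad K=\operatorname{diag}(1,\tau^{-2}K_1).$$

Define $a_j$ and $\omega_j$ by (3), taking the $\gamma_j$ to be the columns of $H^{-1/2}$ and $\kappa_j=K_{jj}$. Then $g$ is at most the condition number of $H$, which is below $g_0$ for small $\tau$.

For $w=H^{1/2}c$ with $c=(c_1,\tau y)$, the equation $F(w)=w$ becomes

$$c_1-\tau^2b_1^Ty=c_1^3,\qquad H_1y-K_1y^3=c_1b_1.$$

At $\tau=0$, it has $2^k$ nondegenerate solutions with $c_1=1$ and $y\in\{y_+,y_-\}^k$. They persist by the implicit function theorem. At each of them, $M$ is similar to $H^{-1}K\operatorname{diag}(c^2)$, which tends to a direct sum of $1$ and blocks $H_0^{-1}D_\pm$. For small $\tau$, the normalized solutions are therefore distinct, attracting and within $\varepsilon$ of $a_1$. ∎

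*Discussion:* Noise is not responsible for these failures. Choose a rational $g_1$ slightly above $g$, and embed an example in a large dimension $p'$ with $g_1p'$ an integer. The positive matrix $g_1I-\sum_ja_ja_j^T$ has integer trace at least equal to its rank. By Fillmore's theorem [15], every such matrix is a sum of rank-one orthogonal projectors.

Add the corresponding unit vectors as sources with very small positive weights. The mixture is now balanced and noiseless, with $g_1$ sources per sensor, and the attracting points persist by the implicit function theorem. In (a), the squared correlations of the new sources sum to approximately $g_1-\gamma$, which can be made arbitrarily small. The uncorrelated point in (a) and the multiple points near one source in (c) and (d) thus occur without noise, although with a larger $m$.

## 6. CONCLUSIONS

We have extended the stationary point theorem for cubic FastICA from square noiseless mixtures to general linear mixtures. Stable outputs remain correlated with a source for $g<3/2$, and for $g<3$ when the kurtoses have one sign. With one sign and $g<4/3$, each source has at most one stable point. All three limits are sharp.

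The analysis assumes an infinite block size, and global convergence is proved only for kurtoses of one sign. The counterexamples establish that unwanted attractors exist, but do not estimate the sizes of their basins.
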